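# A golden-ratio barrier for low-order identification of independent blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Leonardi et al. (2021) split a $d$-dimensional random vector into independent blocks using the Kolmogorov distance between its law and the product of its block marginals. We study how far the computational side of their method can be improved. We first prove that the supremum of this distance, over all vectors with $k$-wise independent blocks, has exact order $\varphi^{-k}$, where $\varphi=(1+\sqrt5)/2$. We then consider checking a decomposition into blocks of bounded length against a fixed distance $\alpha$, from iid data, as $d\to\infty$. With unlimited computation, $O(d\log d)$ observations suffice. We give a polynomial-time test that uses $d^{\kappa/2+o(1)}$ observations, where $\kappa=\log_\varphi(1/\alpha)+O(1)$. For all $\alpha$ outside a sequence tending to zero, no smaller exponent is attainable by low-degree statistics or by polynomially many statistical queries. Up to an additive universal constant, the same bounds hold for identifying the blocks when they are short and reporting when they are not. The lower bounds concern these two classes of procedures, and not all polynomial-time algorithms.

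**Keywords:** Structure estimation, $k$-wise independence, moment problem, statistical–computational gap.

**MSC:** 62G10; 60E15; 68Q17

## 1 Introduction

Suppose that $d$ sensors are placed along a river, and let $\mathbf X=(X_1,\dots,X_d)\sim F$ collect their readings. An analyst who wants to model short stretches of the river separately must know that they are independent. Examining them two or three at a time is easy, but some dependence appears only when many stretches are considered together. How large can this hidden dependence be, and what does it cost to rule it out?

Leonardi et al. (2021) measure the dependence across a set of cuts $U$ by the Kolmogorov distance $\ell(U,F)$ between $F$ and the product of its block marginals. For fixed $d$ they prove that a penalized empirical version of $\ell$ recovers the finest decomposition. They also give an algorithm of cost $O(d^2T)$, where $T$ is the cost of one evaluation of the criterion, which they describe as at most linear in $d$. We show that a substantial difficulty lies in this single evaluation. For blocks of bounded length we locate it exactly, within a standard restricted model of computation.

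The answer rests on an extremal problem. Let $\delta_k$ be the supremum of $|\mathbb P(\bigcap A_i)-\prod\mathbb P(A_i)|$ over all finite families of $k$-wise independent events. Even et al. (1992) proved that $\delta_k\le 2^{-\Omega(k)}$; see also Chari et al. (2000). A parity check on $k+1$ fair bits gives $\delta_k\ge2^{-k-1}$. For equal probabilities, Peled et al. (2011) and Benjamini et al. (2012) bounded $\mathbb P(\bigcap A_i)$ by moment methods. The corresponding Poisson moment problem appears in sieve theory (Selberg, 1991; Brady, 2017). To our knowledge the exponential rate of $\delta_k$ had not been determined. We find $\delta_k$ up to universal constant factors.

On the computational side, Gnewuch et al. (2009) proved that the related star discrepancy is NP-hard to compute. Feldman (2012) used parities to obtain statistical query lower bounds for agnostic learning of conjunctions. In our problem, parities lead to a sample-size exponent of about $\frac12\log_2(1/\alpha)$. We raise this to $\frac12\log_\varphi(1/\alpha)+O(1)$ and give an algorithm that attains it.

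Several of our tools are established. Hiding a moment-matching law on a random set of coordinates follows Dachman-Soled et al. (2015) and Diakonikolas et al. (2022). The scale $d^{k/2}$ is familiar from planted constraint problems (Feldman et al., 2018). Our test belongs to the family of low-order interaction tests of Deheuvels (1981) and Bücher and Pakzad (2024). It is closest to the test of $k$-wise uniformity of bits in O'Donnell and Zhao (2018), but it allows arbitrary unknown marginals.

Section 2 states the extremal result, Section 3 presents the algorithm and Section 4 gives the lower bounds. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Discrepancy of $k$-wise independent blocks

A set $U\subseteq\{1,\dots,d-1\}$ cuts $\{1,\dots,d\}$ into consecutive blocks $B_1,\dots,B_m$, with a cut between $u$ and $u+1$ for each $u\in U$. Write $F_B$ for the marginal distribution function on $B$, and put

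$$F_U(\mathbf x)=\prod_{i=1}^mF_{B_i}(\mathbf x_{B_i}),\qquad \ell(U,F)=\sup_{\mathbf x\in\mathbb R^d}|F(\mathbf x)-F_U(\mathbf x)|.$$

There is a largest set $U^*=U^*(F)$ with independent blocks, and $\ell(U,F)=0$ exactly when $U\subseteq U^*$.

The blocks are *$k$-wise independent* if every collection of at most $k$ of them is independent. Indicators of events can be used as coordinates, so

$$\delta_k=\sup\{\ell(U,F):\ d\ge2,\ \text{the blocks of }U\text{ are }k\text{-wise independent under }F\}.$$

**Theorem 1** *There are universal constants $0<c<C<\infty$ such that, for all $k\ge1$,*

$$c\,\varphi^{-k}\le\delta_k\le C\,\varphi^{-k},\qquad\varphi=\frac{1+\sqrt5}2 .$$

*The supremum is unchanged if it is restricted to exchangeable binary vectors with blocks of length one.*

The examples consist of many rare events, of which about $k/\sqrt5$ occur on average. Their count has approximately a Poisson law modulated by Bessel functions. The upper bound multiplies a Bonferroni polynomial by the square of a shifted Charlier polynomial, in the spirit of Selberg's composite sieves. The same proportion $1/\sqrt5$ appears in the degree of the Charlier factor.

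**Remark 2** *The first values are $\delta_1=1$ and $\delta_2=1/e$.*

## 3 Efficient computation by low-order interactions

Unless stated otherwise, the observations $\mathbf X^{(1)},\mathbf X^{(2)},\dots$ are iid with law $F$. Fix $\alpha\in(0,1)$ and an integer $b\ge1$. Call $F$ *$\alpha$-separated* if $\ell(U,F)\ge\alpha$ whenever $U\not\subseteq U^*$. This is the gap on which the consistency proofs of Leonardi et al. (2021) rely. We consider two tasks.

- *Checking.* Given $U$ with blocks of length at most $b$, decide between $\ell(U,F)=0$ and $\ell(U,F)\ge\alpha$.
- *Identifying short blocks.* Given that $F$ is $\alpha$-separated, return $U^*$ if all its blocks have length at most $b$. Otherwise report that there is a longer block.

Any estimator that recovers $U^*$ solves the second task. Both tasks are statistically easy, as the following benchmark shows. Here $\widehat F_n$ is the empirical distribution function.

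**Proposition 3** *For $n,d\ge2$, with probability at least $1-1/n$,*

$$\max_U|\ell(U,\widehat F_n)-\ell(U,F)|\le C\sqrt{d\log(nd)/n},$$

*where $C$ is universal. Hence, for fixed $\alpha$, comparing $\ell(\cdot,\widehat F_n)$ with $\alpha/2$ solves both tasks with $O(d\log d)$ observations.*

**Remark 4** *Unless $\mathrm P=\mathrm{NP}$, the quantity $\ell(U,\widehat F_n)$ cannot be computed in time polynomial in $n$ and $d$, even for binary data and a single cut.*

This is a simple analogue of the result of Gnewuch et al. (2009). It leaves open the use of another criterion, and a tractable one does exist if more data are available.

**Theorem 5** *Fix $k\ge2$, $b\ge1$ and $\alpha\in(\delta_k,1)$, and let $n=\lceil d^{k/2}(\log d)^{bk+1}\rceil$.*

*(a) Checking can be done with $2n$ observations and $O(dn^2)$ arithmetic operations and comparisons.*

*(b) Identifying short blocks can be done with $3n$ observations and a number of operations polynomial in $d$.*

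*In both cases the error probability tends to zero as $d\to\infty$, uniformly over the admissible $F$ and $U$.*

The test uses $n$ observations to estimate the block marginals. It then computes one U-statistic of order two from $n$ further observations.

**Remark 6** *Theorem 5 extends to stationary series with absolute regularity coefficients $\beta(t)\le\rho^t$, for a fixed $\rho<1$, at the cost of a factor $O(\log d)$ in the sample size. Indeed, $N$ observations spaced $t$ apart are within total variation distance $N\beta(t)$ of an iid sample (Yu, 1994).*

## 4 Lower bounds

We use two standard models, whose relation is studied by Brennan et al. (2021).

A statistic has *order at most $D$* if it is a sum of functions that each depend on at most $D$ observations. This includes all polynomials of degree at most $D$ in the data. It also includes all U- and V-statistics of order at most $D$, whatever their kernels.

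A *statistical query algorithm* with sample size $n$ adaptively chooses functions $g$ with values in $[0,1]$. For each one it receives some number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb E_Fg$. This is the VSTAT oracle of Feldman et al. (2017).

Let $F_0$ be a law on $\{0,1\}^d$, and let $F_S$ be a law on the same space indexed by a random set $S$. We say that $F_S$ is *$(n,D)$-hidden in $F_0$* if the following hold for large $d$.

- **(H1)** Uniformly over statistics $T$ of $n$ observations with order at most $D$,
$$\mathbb E_S\,|\mathbb E_{F_S}T-\mathbb E_{F_0}T|\le o(1)\sqrt{\operatorname{Var}_{F_0}T}.$$
- **(H2)** For every algorithm making at most $e^D$ statistical queries, there are admissible answers for which its outputs under $F_S$ and $F_0$ coincide with probability at least $1-e^{-D}$.

**Theorem 7** *Fix $k\ge2$, $b\ge1$, $\alpha>0$ and $\varepsilon\in(0,1)$. Let $n\le d^{k/2-\varepsilon}$ and $D=\lfloor d^{\varepsilon/(2k)}\rfloor$, with $d$ large.*

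*(a) Suppose $\alpha<\delta_{k-1}$. For every $U$ with blocks of length at most $b$, there is an $F_S$ that is $(n,D)$-hidden in some $F_0$, with $\ell(U,F_0)=0$ and $\ell(U,F_S)\ge\alpha$ for all $S$.*

*(b) Suppose $\alpha\le c_0\varphi^{-k}$, where $c_0>0$ is a universal constant. There is an $F_S$ that is $(n,D)$-hidden in some $F_0$, such that all these laws are $\alpha$-separated, $U^*(F_0)=\{1,\dots,d-1\}$, and $U^*(F_S)=\emptyset$ for all $S$.*

In part (b) these procedures cannot even tell $d$ independent coordinates from a single indecomposable block. Since the examples are iid, the bounds apply to every class of time series that contains the iid sequences.

Put $\kappa(\alpha)=\min\{k\ge1:\delta_k<\alpha\}$. Theorems 1, 5 and 7 give the following conclusion, in which "needed" refers to (H1) and (H2).

**Corollary 8** *We have $\kappa(\alpha)=\log_\varphi(1/\alpha)+O(1)$. Fix $b$, and fix $\alpha\in(0,1)$ different from every $\delta_k$. Then $d^{\kappa(\alpha)/2+o(1)}$ observations suffice for checking in polynomial time, and $d^{\kappa(\alpha)/2-o(1)}$ are needed. For identifying short blocks the same number suffices. If $\alpha$ is small, at least $d^{\kappa(\alpha)/2-C}$ are needed for that task, with $C$ universal.*

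In particular, a nearly linear sample suffices for polynomial-time checking when $\alpha>1/e$. When $\alpha<1/e$, the exponent in both models is at least $3/2$.

## 5 Discussion

The Kolmogorov criterion needs only $O(d\log d)$ observations for any fixed gap. Low-order procedures cannot keep this property once the gap is below $1/e$. Each further division of the gap by $\varphi$ costs them, on average, another factor $\sqrt d$.

Three limitations should be noted. First, (H1) and (H2) are customary evidence of computational hardness, but they are not statements about all polynomial-time algorithms. Our test is not a statistical query algorithm. It matches (H1), since it has order two once the marginals have been estimated.

Second, the upper bound needs short blocks. Checking a cut between one long block and a single bit is closely related to agnostic learning of conjunctions. The best bound we know for that problem is $2^{\widetilde O(d^{1/3})}$ (Diakonikolas et al., 2025). Theorem 7(b) applies to unrestricted identification of $U^*$, but it may not be tight there.

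Third, we do not know whether $\varphi^k\delta_k$ converges.

## 6 Proofs of theoretical results

Let $\mathbb N=\{0,1,\dots\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$. Throughout, $Y$ is Poisson with mean $\lambda$ and mass function $w$. Let $\mathcal M_k(\lambda)$ be the set of laws on $\mathbb N$ with the same first $k$ moments as $Y$.

A *$k$-perturbation* is a pair $(\lambda,f)$, where $\lambda>0$ and $f:\mathbb N\to\mathbb R$ is bounded, with

$$\inf f>-1,\qquad \mathbb E[f(Y)Y^j]=0\quad(0\le j\le k).$$

Its *gain* is $e^{-\lambda}|f(0)|$.

**Lemma 9** *(i) Let $(\lambda,f)$ be a $k$-perturbation, and let $X_1,\dots,X_s$ be iid Bernoulli$(\lambda/s)$. For large $s$ there are functions $f_s$, converging uniformly to $f$, such that $f_s(X_1+\dots+X_s)$ is orthogonal to every function of at most $k$ of the $X_j$.*

*(ii) The number $\delta_k$ equals the supremum of the gains of $k$-perturbations. It also equals*

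$$\sup\{|\mu(0)-e^{-\lambda}|:\lambda>0,\ \mu\in\mathcal M_k(\lambda)\}.\tag{1}$$

**Proof:** (i) Let $N=X_1+\dots+X_s$. We have $\mathbb P(N=x)\to w(x)$ and $\mathbb P(N=x)\le\lambda^x/x!$. Hence $\mathbb E[f(N)N^j]\to0$ for $j\le k$. The matrix $(x^j\mathbb P(N=x))_{0\le j,x\le k}$ tends to an invertible one. We can therefore make these expectations vanish by changing $f(0),\dots,f(k)$ by $o(1)$. For $|J|=j\le k$, exchangeability then gives

$$\mathbb E\Big[f_s(N)\prod_{l\in J}X_l\Big]=\mathbb E[f_s(N)(N)_j]/(s)_j=0.$$

(ii) Let $A_i$ be $k$-wise independent events. We may assume that $\mathbb P(A_i)=e^{-\lambda_i}$ with $0<\lambda_i<\infty$. Let $N_i'$ be Poisson$(\lambda_i)$ conditioned to be positive, independently of each other and of the events. Put

$$N=\sum_i\mathbf 1_{A_i^c}N_i',\qquad\lambda=\sum_i\lambda_i.\tag{2}$$

The summands are $k$-wise independent Poisson variables, so the law of $N$ is in $\mathcal M_k(\lambda)$. Also $\{N=0\}=\bigcap A_i$ and $e^{-\lambda}=\prod\mathbb P(A_i)$. Thus $\delta_k$ is at most (1).

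Next take $\mu\in\mathcal M_k(\lambda)$. The mean of an integrable random vector lies in the convex hull of its range. Applying this to $(\mathbf 1_{x=0},x,\dots,x^k)$, we may assume that $\mu$ has finite support. For $0<t<1$, the function $f=t(\mu/w-1)$ then defines a $k$-perturbation with gain $t|\mu(0)-e^{-\lambda}|$. So (1) is at most the supremum of the gains.

Finally, by (i), the density $1+f_s(X_1+\dots+X_s)$ defines an exchangeable $k$-wise independent binary vector for large $s$. Its discrepancy at $\mathbf x=\mathbf 0$ is $(1-\lambda/s)^s|f_s(0)|$, which tends to the gain. So every gain is at most $\delta_k$. □

**Proof of Theorem 1:** The last assertion follows from the proof of Lemma 9.

*Upper bound.* We may assume that $k$ is large. The Charlier polynomials

$$C_r(y)=\sum_{j=0}^r\binom rj(-\lambda)^{-j}(y)_j$$

satisfy $\mathbb EC_r(Y)^2=r!/\lambda^r$ (Olver et al., 2010, §18.19). For positive integers $a,i$, put $r=a+2i$ and

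$$\pi(x)=\prod_{l=1}^{a-1}\Big(1-\frac xl\Big)\cdot\frac{C_r(x-a)^2}{C_r(-a)^2}.$$

This polynomial has degree $3a+4i-1$. It equals $1$ at $0$ and vanishes at $1,\dots,a-1$. For integers $x\ge a$, the first factor has sign $(-1)^{a-1}$ and modulus $\binom{x-1}{a-1}\le\binom xa$. Therefore $\pi\ge\mathbf 1_{\{0\}}$ on $\mathbb N$ when $a$ is odd, and $\pi\le\mathbf 1_{\{0\}}$ when $a$ is even.

Since $\binom xaw(x)=\lambda^aw(x-a)/a!$, we have

$$|\mathbb E\pi(Y)-e^{-\lambda}|\le\frac{\lambda^a}{a!}\,\frac{r!}{\lambda^rC_r(-a)^2}=\frac{r!}{a!}\big(\lambda^iC_r(-a)\big)^{-2}.\tag{3}$$

We use the identities $\varphi^{-3}+2\varphi^{-2}=1$ and $3\varphi^{-3}+4\varphi^{-2}=\sqrt5$. Take $i=\lfloor\varphi^{-2}k/\sqrt5\rfloor$, and let $a$ be either $\lfloor\varphi^{-3}k/\sqrt5\rfloor$ or one less. Then $k-O(1)\le3a+4i\le k$. Thus $\pi$ has the same mean under all laws in $\mathcal M_k(\lambda)$, and both parities of $a$ are available. By Lemma 9, it suffices to bound (3) by $C\varphi^{-k}$ uniformly in $\lambda$.

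Write

$$\lambda^iC_r(-a)=\sum_{j=0}^rt_j\lambda^{i-j},\qquad t_j=\binom rj\frac{(a+j-1)!}{(a-1)!}.$$

Pairing $j=i+h$ with $j=i-h$ and using the arithmetic–geometric mean inequality removes $\lambda$:

$$\lambda^iC_r(-a)\ge\sum_{|h|\le\sqrt k}\sqrt{t_{i+h}\,t_{i-h}}.$$

Now $t_{j+1}/t_j=(r-j)(a+j)/(j+1)$. For $|j-i|\le\sqrt k$, each of the three factors is of order $k$, so any two of these ratios have quotient $1+O(k^{-1/2})$. The number $t_{i+h}t_{i-h}/t_i^2$ is a product of $|h|$ such quotients, and is therefore bounded below. Hence

$$\lambda^iC_r(-a)\ge c\sqrt k\,t_i=c\sqrt k\,\frac a{a+i}\,\frac{r!}{a!\,i!}.$$

It follows that (3) is at most $(C/k)\,a!\,i!^2/r!$.

The vector $(a,i,i)$ is within $O(1)$ of the mean of the trinomial law with $r$ trials and probabilities $(\varphi^{-3},\varphi^{-2},\varphi^{-2})$. By Stirling's formula,

$$\frac{r!}{a!\,i!^2}\,\varphi^{-3a-4i}\ge\frac ck .$$

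So (3) is at most $C\varphi^{-k}$.

*Lower bound.* The Bessel functions of integer order satisfy $e^{\lambda(z-1/z)}=\sum_{v\in\mathbb Z}J_v(2\lambda)z^v$. For integers $v>j\ge0$, extracting the coefficient of $z^v$ gives

$$\sum_{x\ge0}(x)_j\frac{(-\lambda)^x}{x!}J_{v-x}(2\lambda)=[z^v]\,(-\lambda z)^je^{-\lambda z}e^{\lambda(z-1/z)}=[z^v]\,(-\lambda z)^je^{-\lambda/z}=0.\tag{4}$$

Put $\nu=k+2$ and

$$f(x)=\frac{\sqrt{2\lambda}}{12}\,(-1)^xJ'_{\nu-x}(2\lambda).\tag{5}$$

Since $2J_v'=J_{v-1}-J_{v+1}$, equation (4) shows that $\mathbb E[f(Y)Y^j]=0$ for $j\le k$.

To bound $f$, write

$$J_v'(t)=\frac{\mathrm i}{2\pi}\int_{-\pi}^{\pi}\sin\theta\;e^{\mathrm i(t\sin\theta-v\theta)}\,d\theta,\qquad|\sin\theta|=\int_0^1\mathbf 1\{|\sin\theta|>u\}\,du.$$

Van der Corput's lemma states that $|\int_Ie^{\mathrm i\psi}|\le8\rho^{-1/2}$ when $\psi$ is smooth and real with $|\psi''|\ge\rho$ on an interval $I$ (Stein, 1993, Chapter VIII, Proposition 2). Apply it with $\rho=tu$ on the two intervals where $|\sin\theta|>u$. For every integer $v$ and every $t>0$ we obtain

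$$|J_v'(t)|\le\frac{16}{2\pi}\int_0^1(tu)^{-1/2}\,du\le\frac6{\sqrt t}.$$

Thus $|f|\le1/2$, and $(\lambda,f)$ is a $k$-perturbation.

Debye's formula (Olver et al., 2010, §10.19(ii)) states that, for fixed $\beta>0$ and $\nu\to\infty$,

$$J_\nu'(\nu\operatorname{sech}\beta)\sim\Big(\frac{\sinh2\beta}{4\pi\nu}\Big)^{1/2}e^{\nu(\tanh\beta-\beta)}.$$

Choose $\beta=\log\varphi$ and $\lambda=\nu/\sqrt5$. Then $\nu\operatorname{sech}\beta=2\lambda$ and $\nu\tanh\beta=\lambda$. The gain $e^{-\lambda}|f(0)|$ is therefore asymptotic to a positive constant times $\varphi^{-\nu}$. For each of the finitely many small $k$, choose any $\lambda$ with $J_\nu'(2\lambda)\ne0$. We conclude that

$$\text{for every }k\ge1\text{ there is a }k\text{-perturbation with }|f|\le\tfrac12\text{ and gain at least }c\varphi^{-k}.\tag{6}$$

Lemma 9 completes the proof. □

**Proof of Remark 2:** We use (1). For $k=1$, put mass $\lambda/M$ at an integer $M$ and the rest at $0$. Letting $M\to\infty$ and then $\lambda\to\infty$ gives $\delta_1=1$.

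For $k=2$, the first and second moment inequalities give $(1-\lambda)_+\le\mu(0)\le1/(1+\lambda)$. We have $e^{-\lambda}-(1-\lambda)_+\le1/e$ and

$$\frac1{1+\lambda}-e^{-\lambda}=\frac1{1+\lambda}\int_0^\lambda te^{-t}\,dt\le\frac1e.$$

Conversely, take $\lambda=1$, with mass $1/M$ at $0$, mass $1/(M(M-1))$ at $M$, and the rest at $1$. This law is in $\mathcal M_2(1)$, and we let $M\to\infty$. □

**Proof of Proposition 3:** Let $P$ and $\widehat P$ be the true and empirical laws. For a class of sets with shatter coefficient $\mathcal S$, each of the events

$$\sup_R\frac{P(R)-\widehat P(R)}{\sqrt{P(R)}}>t,\qquad\sup_R\frac{\widehat P(R)-P(R)}{\sqrt{\widehat P(R)}}>t$$

has probability at most $4\mathcal S(2n)e^{-nt^2/4}$ (Boucheron et al., 2005, Theorem 5.1). Boxes in $\mathbb R^I$, together with their complements, have $\mathcal S(2n)\le2(2n+1)^{2|I|}$.

Put $\epsilon_n^2=C_0\log(nd)/n$, with $C_0$ a large universal constant. By a union bound, with probability at least $1-1/n$,

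$$\Big|\sqrt{\widehat P(R)}-\sqrt{P(R)}\Big|\le\epsilon_n\sqrt{|I|}\tag{7}$$

for every set $I$ of consecutive coordinates and every box, or complement of a box, $R\subseteq\mathbb R^I$.

On this event $|\widehat F_n-F|\le2\epsilon_n\sqrt d$. The map $y\mapsto\prod_i(1-y_i^2)$ is $2$-Lipschitz on $[0,1]^m$ for the Euclidean norm, because its squared gradient is at most $4\sum_iy_i^2\prod_{l\ne i}(1-y_l^2)\le4$. Applying (7) to the complement of an orthant in each block gives $|(\widehat F_n)_U-F_U|\le2\epsilon_n\sqrt d$. The two bounds prove the claim. □

**Proof of Remark 4:** Take a graph on $\{1,\dots,d-1\}$ with $E\ge1$ edges. For each edge $\{i,j\}$ create four observations: $e_i$, $e_j$, and two copies of $e_i+e_j+e_d$. Let $U=\{d-1\}$. At $\mathbf x=(y,0)$, with $y\in\{0,1\}^{d-1}$,

$$\widehat F_n(\mathbf x)-(\widehat F_n)_U(\mathbf x)=\frac1{8E}\sum_{\{i,j\}}(y_i+y_j-2y_iy_j).$$

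The difference takes no other nonzero values. So $8E\,\ell(U,\widehat F_n)$ is the size of a maximum cut. □

The analysis of the test uses the dual form of (1).

**Lemma 10** *For $k\ge2$ and $\gamma\in(0,1)$ there is an $M<\infty$ with the following property. For every $\lambda\ge0$ there are polynomials $\pi^\pm$ of degree at most $k$ such that $\pi^-\le\mathbf 1_{\{0\}}\le\pi^+$ on $\mathbb N$ and*

$$|\mathbb E\pi^\pm(Y)-e^{-\lambda}|\le\delta_k+\gamma,\qquad\mathbb E\pi^\pm(Y)^2\le M^2.$$

**Proof:** For $\lambda\le\gamma$ use $\pi^-=1-x$ and $\pi^+=1$. For $\lambda\ge1/\gamma$ use $\pi^-=0$ and $\pi^+=(1-x/\lambda)^2$.

Now fix $\lambda\in[\gamma,1/\gamma]$. The supremum of $\mu(0)$ over laws on $\mathbb N$ with given first $k$ moments is a concave function of these moments. The Poisson moment vector is interior to its domain, since the masses at $0,\dots,k$ can be perturbed. Hence there is an affine majorant that touches the function there. Evaluating it at $(x,\dots,x^k)$ gives a polynomial $\pi^+\ge\mathbf 1_{\{0\}}$. By (1), $\mathbb E\pi^+(Y)\le e^{-\lambda}+\delta_k$. The infimum of $\mu(0)$ gives $\pi^-$ in the same way.

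By continuity these polynomials work, with slack $\gamma$, in a neighborhood of $\lambda$. By compactness finitely many pairs suffice, and this gives $M$. □

**Proof of Theorem 5:** (a) Put $\gamma=(\alpha-\delta_k)/4$, take $M$ from Lemma 10, and let $\theta_0=(\gamma/M)^2$. Choose $\eta>0$ such that

$$(4b+3)\eta\le\gamma,\qquad2\eta+2(5\eta)^k\le\theta_0/4.$$

We condition on the first $n$ observations and assume that they satisfy (7). Write $\epsilon=\epsilon_n\sqrt b$.

*Step 1: discretization.* In each coordinate, sort the first $n$ values in decreasing order. Mark those of ranks $r_1=1$ and $r_{l+1}=\min\{n,\lceil(1+\eta)r_l\rceil\}$. The marked values and the open intervals they delimit partition $\mathbb R$ into $O(\log d)$ cells.

For an open cell $J$, let $J^>$ be the set of points to its right. By construction $\widehat P(J)\le\eta\widehat P(J^>)$. By (7), for large $d$,

$$P(J)\le4\eta P(J^>)+6\epsilon^2\le4\eta P(J^>)+\eta/d.\tag{8}$$

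Let $Z_i$ record the cells of the coordinates in block $B_i$. It has $a_i$ possible values, and $A=\sum_ia_i=O(d\log^bd)$. Our choice of $n$ ensures that $A\epsilon^2\to0$. From now on $P$ denotes the law of $Z=(Z_1,\dots,Z_m)$, with marginals $p_i$, and $P_U=\bigotimes_ip_i$.

Define

$$q_i=(1-a_i\epsilon^2)\widehat p_i+\epsilon^2,\qquad Q=\bigotimes_iq_i.$$

By (7), $p_i\le2\widehat p_i+2\epsilon^2\le4q_i$. Moreover,

$$\|\sqrt{p_i}-\sqrt{q_i}\|_2\le\epsilon\sqrt{a_i}+\|\widehat p_i-q_i\|_1^{1/2}\le3\epsilon\sqrt{a_i}.$$

Hence $\chi_i=\sum_z(p_i(z)-q_i(z))^2/q_i(z)\le81a_i\epsilon^2$, and so

$$\sum_i\chi_i\to0,\qquad\|dP_U/dQ-1\|_{L^2(Q)}^2=\prod_i(1+\chi_i)-1\to0.\tag{9}$$

*Step 2: the discrepancy survives.* Suppose that $\ell(U,F)\ge\alpha$, and choose $\mathbf x$ with $|F(\mathbf x)-F_U(\mathbf x)|\ge\alpha-\eta$. Round each half-line $(-\infty,x_j]$ inwards and outwards to unions of cells. This gives product sets $R^\pm=\prod_iR_i^\pm$.

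Put $u_i^\pm=1-p_i(R_i^\pm)$. By (8), $u_i^--u_i^+\le4b\eta u_i^++\eta|B_i|/d$. Telescoping the products gives

$$P_U(R^+)-P_U(R^-)\le\sum_i(u_i^--u_i^+)\prod_{l\ne i}(1-u_l^+)\le(4b+1)\eta.$$

By monotonicity and (9), for large $d$ one of the sets $R=R^\pm$ satisfies

$$|P(R)-Q(R)|\ge\alpha-\gamma.\tag{10}$$

*Step 3: the statistic.* Define

$$K_i(z,z')=\frac{\mathbf 1\{z_i=z_i'\}}{q_i(z_i)}-1,\qquad K=\sum_{1\le|I|\le k}\ \prod_{i\in I}K_i,$$

where $I$ ranges over subsets of $\{1,\dots,m\}$. Let $\mathcal H\subset L^2(Q)$ consist of the mean-zero sums of functions of at most $k$ blocks. Then $K$ is the reproducing kernel of $\mathcal H$. The recursion for elementary symmetric polynomials evaluates it in $O(kd)$ operations.

Let $G=\{z:\sum_i1/q_i(z_i)\le4A/\eta\}$. Markov's inequality gives $P(G^c)\le\eta$ and $Q(G^c)\le\eta$. On $G$ we have

$$K(z,z)\le\Big(1+\sum_iK_i(z,z)\Big)^k\le L:=(4A/\eta)^k.$$

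Thus $\widetilde K(z,z')=K(z,z')\mathbf 1_G(z)\mathbf 1_G(z')$ satisfies $|\widetilde K|\le L$. Put

$$H=\widetilde K+\widetilde K^2/L,$$

where the square is pointwise. Let $T$ be the average of $H$ over all pairs of distinct observations in the second half of the sample. The test rejects independence when $T>\theta_0/2$. Its cost is $O(dn^2)$.

*Step 4: concentration under every $P$.* Expectations of kernels are taken under $P\otimes P$. Let $\theta=\mathbb EH$. The kernel $\widetilde K$ is positive semidefinite, so $\mathbb E\widetilde K\ge0$. Therefore

$$\mathbb EH^2\le4\,\mathbb E\widetilde K^2\le4L\theta.$$

By the Schur product theorem, $H(z,z')=\langle\Phi(z),\Phi(z')\rangle$ for some map $\Phi$. With $\mu=\mathbb E\Phi(Z)$ and $\Sigma=\mathbb E\Phi(Z)\Phi(Z)^{\top}$,

$$\mathbb E\langle\Phi(Z),\mu\rangle^2\le\|\mu\|^2\|\Sigma\|_{\mathrm F}=\theta\sqrt{\mathbb EH^2}.$$

The variance formula for U-statistics now gives

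$$\operatorname{Var}T\le\frac{8\theta^{3/2}\sqrt L}n+\frac{16\theta L}{n^2}.$$

We have $\sqrt L=o(n)$. By Chebyshev's inequality, it remains to show that $\theta\le\theta_0/4$ under independence and that $\theta\ge\theta_0$ under the alternative. We use the identity

$$\mathbb E\widetilde K=\sup\{P(h\mathbf 1_G)^2:h\in\mathcal H,\ \|h\|_{L^2(Q)}\le1\},\tag{11}$$

where $P(\cdot)$ denotes integration against $P$.

*Step 5: independence.* Here $P=P_U$. Since $Q(h)=0$ on $\mathcal H$, equations (9) and (11) give

$$\mathbb E\widetilde K\le\|\mathbf 1_G\,dP/dQ-1\|_{L^2(Q)}^2\le\eta+o(1).$$

The $K_i$ are independent, with $\mathbb EK_i=\chi_i$ and $\mathbb EK_i^2\le\sum_zp_i(z)^2/q_i(z)^2\le16a_i$. Expanding $K^2$ and grouping terms by the intersection of the two index sets yields

$$\mathbb EK^2\le(1+16A)^k\prod_i(1+2\chi_i).$$

Thus $\theta\le2\eta+2(5\eta)^k\le\theta_0/4$ for large $d$.

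*Step 6: the alternative.* Take $R=\prod_iR_i$ from (10). It is nonempty, so $Q(R)=e^{-\lambda}>0$. Apply construction (2) under $Q$ to the events $\{Z_i\in R_i\}$, omitting those of probability one. Put $g^\pm(z)=\mathbb E[\pi^\pm(N)\mid Z=z]$, with $\pi^\pm$ from Lemma 10. These are polynomials of degree at most $k$ in the indicators of those events, and

$$g^-\le\mathbf 1_R\le g^+,\qquad|Q(g^\pm)-Q(R)|\le\delta_k+\gamma,\qquad\|g^\pm\|_{L^2(Q)}\le M.$$

If $P(R)>Q(R)$, take $h=g^+-Q(g^+)$. Since $Q(g^+)\ge0$, we have $P(h\mathbf 1_G)\ge P(R)-\eta-Q(g^+)$.

Otherwise take $h=Q(g^-)-g^-$. Since $Q(g^-)\le1$, we have $P(h\mathbf 1_G)\ge Q(g^-)-\eta-P(R)$.

In both cases $h\in\mathcal H$, $\|h\|_{L^2(Q)}\le M$, and $P(h\mathbf 1_G)\ge\alpha-\delta_k-2\gamma-\eta\ge\gamma$. By (11), $\theta\ge\theta_0$. This proves (a).

(b) Use $n$ further observations. For each $u$, compute the empirical discrepancy of the cut $u$ within the window $W_u=\{u-b+1,\dots,u+b\}\cap\{1,\dots,d\}$. Trying all observed thresholds takes $O(n^{2b+1})$ operations per window. Let $\widetilde U$ be the set of cuts whose value is below $\alpha/2$. Return $\widetilde U$ if its blocks have length at most $b$ and it passes the test in (a). Otherwise report a longer block.

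On the event (7), the proof of Proposition 3 shows that all window discrepancies are estimated with error at most $4\epsilon_n\sqrt{2b}=o(1)$.

Suppose that all blocks of $U^*$ are short. A cut in $U^*$ has window discrepancy zero. A cut $u\notin U^*$ lies inside a true block $B\subseteq W_u$. The other true blocks factor out, so

$$\alpha\le\ell(\{u\},F)=\ell(\{u\},F_B)\le\ell(\{u\},F_{W_u}).$$

Hence $\widetilde U=U^*$, and it is accepted with probability tending to one.

Suppose instead that $U^*$ has a long block. Any $\widetilde U$ with only short blocks is then not contained in $U^*$. So $\ell(\widetilde U,F)\ge\alpha$, and it is rejected with probability tending to one. □

**Proof of Theorem 7:** *Construction for (a).* By Lemma 9, choose a $(k-1)$-perturbation $(\lambda,f)$ with gain larger than $\alpha$. Call one coordinate in each block active. There are $m\ge d/b$ active coordinates, and we put $s=\lfloor\sqrt m\rfloor$.

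Under $F_0$, the active coordinates are iid Bernoulli$(\lambda/s)$ and the others are zero. Let $S$ be a uniformly chosen set of $s$ active coordinates. Define

$$\frac{dF_S}{dF_0}=1+h_S,\qquad h_S=f_s\Big(\sum_{j\in S}X_j\Big).$$

Since $k-1\ge1$, the block marginals are unchanged. At the point $\mathbf x$ that is $0$ on $S$ and $1$ elsewhere, the discrepancy is $(1-\lambda/s)^s|f_s(0)|$. This exceeds $\alpha$ for large $d$.

*Construction for (b).* Take the $(k-1)$-perturbation given by (6). The active coordinates are now $2,\dots,d-1$, so $m=d-2$, and $s$ and $S$ are defined as before. Under $F_0$ all coordinates are independent, the active ones are Bernoulli$(\lambda/s)$, and $X_1$ and $X_d$ are fair bits. Set

$$h_S=(-1)^{X_1+X_d}f_s\Big(\sum_{j\in S}X_j\Big).$$

For large $d$ we have $|h_S|\le1$, so $1+h_S$ is again a density.

Every subvector that omits $X_1$ or $X_d$ keeps its law under $F_0$. Hence $(F_S)_U=F_0$ for every nonempty $U$. At the point that is $0$ on $S\cup\{1,d\}$ and $1$ elsewhere,

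$$|F_S-F_0|=\tfrac14(1-\lambda/s)^s|f_s(0)|\ge c_0\varphi^{-k}$$

for large $d$. Thus $F_S$ is $\alpha$-separated and $U^*(F_S)=\emptyset$. The product law $F_0$ is trivially $\alpha$-separated.

*Correlations.* In both constructions $|h_S|\le M_0$, with $M_0$ independent of $d$. Expand $f_s(\sum_{j\in S}X_j)$ in products of standardized coordinates. By symmetry, the coefficient of a product of $j$ coordinates from $S$ is a number $c_j$. By Lemma 9, $c_j=0$ for $j<k$.

Let $S'$ be an independent copy of $S$, and put $V=|S\cap S'|$. In $L^2(F_0)$,

$$0\le\rho:=\langle h_S,h_{S'}\rangle=\sum_{j\ge k}c_j^2\binom Vj\le M_0^2\,(V/s)^k.$$

Also $\mathbb P(V\ge v)\le\binom sv(s/m)^v\le1/v!$. Thus $\mathbb Ee^V\le e^e<16$, and $\mathbb EV^j\le16j^j$ for $j\ge1$. Consequently, for $1\le t\le2D$,

$$\mathbb E(2n\rho)^t\le16\,\tau^t,\qquad\tau:=2nM_0^2(2kD/s)^k=O(d^{-\varepsilon/2}).\tag{12}$$

*Proof of (H1).* Expand the likelihood ratio $\prod_{i\le n}(1+h_S(\mathbf X^{(i)}))$. Since $h_S$ has mean zero under $F_0$, the products with more than $D$ factors are orthogonal to $T$. Hence

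$$\mathbb E_{F_S}T-\mathbb E_{F_0}T=\langle T-\mathbb E_{F_0}T,\Lambda_S\rangle,\qquad\Lambda_S=\sum_{1\le|I|\le D}\ \prod_{i\in I}h_S(\mathbf X^{(i)}).$$

Moreover, $\langle\Lambda_S,\Lambda_{S'}\rangle=\sum_{t=1}^D\binom nt\rho^t\ge0$. Let $\sigma_S$ be the sign of the difference of means. By (12),

$$\|\mathbb E_S\,\sigma_S\Lambda_S\|^2\le\sum_{t=1}^D\mathbb E(n\rho)^t\le16\sum_{t\ge1}\tau^t\to0.$$

The Cauchy–Schwarz inequality gives (H1).

*Proof of (H2).* Fix a query $g$. Put $p_0=\mathbb E_{F_0}g$, $p=\mathbb E_{F_S}g$ and $\Delta=|p-p_0|$. If $p_0$ is not an admissible answer under $F_S$, then

$$0<\operatorname{Var}_{F_0}g\le p_0(1-p_0)\le p(1-p)+\Delta\le2n\Delta^2.$$

So $2n\langle h_S,\bar g\rangle^2\ge1$, where $\bar g$ is $g$ standardized under $F_0$. On the other hand,

$$\mathbb E_S\langle h_S,\bar g\rangle^{2D}=\big\langle\mathbb E_Sh_S^{\otimes2D},\bar g^{\otimes2D}\big\rangle\le(\mathbb E\rho^{2D})^{1/2}.$$

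By Markov's inequality and (12), the answer $p_0$ is inadmissible with probability at most $4\tau^D\le e^{-2D}$.

Now fix the internal randomness of the algorithm, and run it with the exact answers under $F_0$. This determines at most $e^D$ queries. With probability at least $1-e^{-D}$ over $S$, all of these answers are admissible under $F_S$ as well. □
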